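# Blind separation of a superposition of periodic functions with unknown shape: record length and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of periodic functions is observed in white noise on a record of length $T$, with effective sample size $n\ge T$. The number of components, their periods and their shapes are unknown. We assume that the number and the periods are bounded, that each period is determined by low harmonics of non-negligible amplitude, and that there is no resonance of low order.

We show that the number of components can be recovered, and the periods estimated at the parametric rate, as soon as $T$ is at least twice the sum of the periods. The factor two cannot be lowered in general. On such records, for shapes of Sobolev smoothness $\beta\ge1$, we find the minimax risk for the shapes up to constants, for every admissible vector of periods. A single estimator attains it, and it is of the same order as with known periods. For irrational algebraic ratios, its exponent is an explicit function of the rational relations between the periods. For $\beta<1$, not knowing the periods has a polynomial price. With at least two components, almost any periods and a fixed record longer than twice their sum, the risk is $n^{-\beta/2+o(1)}$ instead of $n^{-\beta/(\beta+1)+o(1)}$.

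## 1 Introduction.

Suppose that we observe

$$dY(t)=s(t)\,dt+\sqrt{T/n}\;dW(t),\quad 0\le t\le T,\qquad s(t)=\sum_{j=1}^K f_j(t/\tau_j),\tag{1}$$

where $W$ is a standard Brownian motion and the shapes $f_j$ have period 1. This is the continuous version of $n$ noisy samples taken with step $t_n=T/n$. Blind separation consists in recovering $K$, the periods $\tau_j$ and the shapes $f_j$ from $Y$. The problem occurs in laser vibrometry, in the study of variable stars and in the analysis of concurrent sounds.

The case $K=1$ is well understood. See Golubev (1988), Castillo (2007) and Serra (2026) for the period, and Castillo et al. (2006) for the shape. Gassiat and Lévy-Leduc (2003) estimate two periods at the rate $1/(T\sqrt n)$, when $K=2$ is known and $T/\sqrt n\to\infty$. They note that the components themselves cannot in general be recovered if the ratio of the periods is rational. Hall and Yin (2003) estimate the components under random design. They observe that the rates of convergence are tied to number theory, and handle them by putting a prior on the periods.

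No finite record can tell a rational ratio from an irrational one. This leaves three questions. How long must the record be? How accurately can the components be separated at given periods? What does it cost not to know the periods? We obtain the following answers under the assumptions of section 2.1.

- **Record length.** If $T\ge2\sum_j\tau_j$, then $K$ is recovered and the periods are estimated at the rate $1/(T\sqrt n)$, with Gaussian tails (Theorem 1). On a shorter record, identifiability can fail (Proposition 1).
- **Smooth shapes.** If $\beta\ge1$, the blind minimax risk is of order $N_*^{-2\beta}$, for an explicit integer $N_*$ depending on $n$, $T$ and the ratios of the periods (Theorem 2). This result is non-asymptotic. Theorem 3 computes the exponent for almost all periods, and for all irrational algebraic ratios.
- **Rough shapes.** The cost of unknown periods appears exactly below $\beta=1$ (Theorem 4). For $K\ge2$ and almost all periods, the blind risk is, up to a factor $n^{o(1)}$,

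$$\max\left\{n^{-\frac{2\beta}{2\beta+1}},\ (nT^2)^{-\frac{\beta}{1+\max(\beta,1)}}\right\}.\tag{2}$$

When $\beta<1$, formula (2) is proved for $T$ bounded away from $2\sum_j\tau_j$, and for $T\le\sqrt n$ if $\beta<1/2$. We do not obtain sharp constants. For $\beta<1$ and rationally dependent periods, our upper and lower bounds need not match.

Several of our tools come from other fields.

- Cancelling periodic components by cascaded comb filters is the principle of de Cheveigné and Kawahara (1999).
- Dáger and Zuazua (2006) use products of difference operators and Schmidt's theorem to prove weighted observability inequalities for networks of strings of known lengths. Our known-period benchmark, Proposition 2, is a statistical counterpart of their inequalities.
- Divided differences are the usual tool for clustered exponentials (Baiocchi et al., 2002).
- Johnstone and Raimondo (2004) find Diophantine minimax rates in a deconvolution problem with one known irrational parameter. Our counting arguments are of the kind used by Lê and Vaaler (2015) and Beresnevich et al. (2020).
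- Noiseless bounds on the record length go back to Fine and Wilf (1965). See Tenneti and Vaidyanathan (2018) for mixtures with integer periods.

To our knowledge, minimax rates for the blind problem were not known.

Section 2 gives the assumptions and the filters. Section 3 deals with the periods and section 4 with the shapes. Proofs of the auxiliary results are collected in section 5.

## 2 General ideas and assumptions.

### 2.1 The parameter set.

Write $e(x)=\exp(2\pi\mathrm{i}x)$, and let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Put $\|g\|_T^2=T^{-1}\int_0^T|g|^2$. A shape is a real, square integrable function $f$ with period 1 and mean zero. Its Fourier coefficients are $c_k(f)$.

Fix $\beta>0$, $L>0$, $0<b\le L/4$, $\Delta>1$, $0<\gamma<1/2$, and integers $K_0,k_0\ge1$. Set $k_1=1$ if $k_0=1$, and $k_1=2\Delta k_0^2$ otherwise. The constants $c,C$, and those implied by $\asymp$, depend only on these quantities. We assume throughout that

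$$\textbf{(N1)}:\quad 1\le T\le n.$$

Each shape satisfies

$$\textbf{(S1)}:\quad \|f\|_\beta^2=\sum_{k\in\mathbb Z}|k|^{2\beta}|c_k(f)|^2\le L^2,$$

$$\textbf{(S2)}:\quad H(f)=\{1\le k\le k_0:\ |c_k(f)|\ge b\}\ \text{ has greatest common divisor }1.$$

A vector of periods is called *admissible* if

$$\textbf{(P1)}:\quad 1\le K\le K_0,\qquad 1\le\tau_1<\dots<\tau_K\le\Delta,$$

$$\textbf{(P2)}:\quad \langle k\tau_l/\tau_j\rangle\ge\gamma\quad\text{for } l\ne j \text{ and } 1\le k\le k_1,$$

$$\textbf{(P3)}:\quad T\ge2\sum_j\tau_j .$$

Let $\mathcal C$ be the set of all $(K,\tau,f)$ satisfying these conditions. Apart from (S1) and (P3), they are mild. After a change of time unit, any signal whose components have smallest periods with pairwise irrational ratios satisfies (S2), (P1) and (P2) for suitable constants. With $k_0=1$, all non-integer rational ratios are allowed as well.

We shall often use the shape $f^0(x)=4b\cos(2\pi x)$. If $\|u\|_\beta\le b$, then $f^0+u$ satisfies (S1) and (S2).

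Estimators may be randomized. Adding and subtracting $\sqrt{T/n}\,W'$, where $W'$ is an independent Brownian motion, gives two independent observations $Y^1,Y^2$. Each has drift $s$ and noise level $\sqrt{2T/n}$.

### 2.2 Cancelling periodic components.

Let $m=\max(1,\lfloor T/(2K_0\Delta)\rfloor)$, so that $m\asymp T$. For a period $\vartheta$, define

$$F_\vartheta g(t)=g(t)-\frac1m\sum_{p=1}^m g(t+p\vartheta),\qquad \varphi(x)=1-\frac1m\sum_{p=1}^m e(px).$$

The filter $F_\vartheta$ annihilates every $\vartheta$-periodic function, and it multiplies $e(\lambda t)$ by $\varphi(\lambda\vartheta)$.

**Lemma 1.** *For all real $x$, $|\varphi(x)|\ge c\min(1,T\langle x\rangle)$.*

Take a period $\theta$, a list $\Theta$ of at most $2K_0$ periods, all in $[1,\Delta]$, and $a\in\{1,2\}$, such that

$$m\Big(a\theta+\sum_{\vartheta\in\Theta}\vartheta\Big)\le T.\tag{3}$$

By the choice of $m$, (3) holds if it holds with $m=1$ and $a+|\Theta|\le2K_0$. Let $w_1$ be the uniform density on $[0,m\theta]$, and let $w_2=w_1*w_1$. Define

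$$\Gamma_k(g)=\int w_a(t)\,e(-kt/\theta)\Big(\prod_{\vartheta\in\Theta}F_\vartheta\Big)g(t)\,dt,\qquad \mathcal N_\lambda(g)=\sup_{u\le T}\Big|\frac1T\int_0^u e(-\lambda t)g(t)\,dt\Big|.$$

By (3), $\Gamma_k(g)$ involves $g$ on $[0,T]$ only. Both definitions extend to the observations and to their noise $\xi$, by replacing $g(t)\,dt$ with the corresponding differential. Integration by parts gives

$$\mathcal N_{\lambda'}\le(1+2\pi T|\lambda-\lambda'|)\,\mathcal N_\lambda.\tag{4}$$

**Lemma 2.**

*(i) If $g$ is the sum of $f(t/\theta)$ and of functions with periods in $\Theta$, then $\Gamma_k(g)=c_k(f)\prod_{\vartheta\in\Theta}\varphi(k\vartheta/\theta)$.*

*(ii) For any $g\in L^2[0,T]$, $\sum_k|\Gamma_k(g)|^2\le C\|g\|_T^2$ and $|\Gamma_k(g)|\le C\mathcal N_{k/\theta}(g)$.*

*(iii) $E|\Gamma_k(\xi)|^2\le C/n$, and $P(\mathcal N_\lambda(\xi)>x/\sqrt n)\le4e^{-x^2/8}$.*

Thus, when the other components are cancelled, harmonic $k$ of component $j$ keeps an amplitude of order at least

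$$D_{jk}=\prod_{l\ne j}\min\big(1,\,T\langle k\tau_l/\tau_j\rangle\big).$$

With the convention $1/0=\infty$, set

$$V(N)=\sum_{j=1}^K\sum_{k=1}^N D_{jk}^{-2},\qquad U(N)=\max_{j}\max_{1\le k\le N}D_{jk}^{-2},$$

$$N_*=\min\{N\ge1:\ N^{2\beta}V(N)\ge n\},\qquad N_\circ=\min\{N\ge1:\ N^{2\beta}V(N)\ge n\ \text{ or }\ N^2U(N)\ge n\}.$$

These integers depend on $\tau$ only through the ratios of the periods. We have $N_\circ\le N_*\le n$, and $N_\circ=N_*$ if $\beta\ge1$.

## 3 Estimation of the periods.

### 3.1 Identifiability.

**Proposition 1.** *Let $\tau$ satisfy (P1).*

*(a) If $T<\sum_j\tau_j$, there are $C^\infty$ shapes $u_j$, not all zero, such that $\sum_ju_j(t/\tau_j)=0$ on $[0,T]$.*

*(b) Suppose that the ratios are irrational and $T<2\sum_j\tau_j$. Then there are $\kappa\ne1$ arbitrarily close to 1, and $C^\infty$ shapes $f_j,\tilde f_j$ with $c_1(f_j)=1$ and $c_1(\tilde f_j)=2$, such that $(\tau,f)$ and $(\kappa\tau,\tilde f)$ give the same signal on $[0,T]$.*

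In case (a), the shapes $f^0\pm\varepsilon u_j$ cannot be distinguished, even with known periods. In case (b), a small multiple of the shapes satisfies (S1) and (S2) if $b$ is small enough. So the factor 2 in (P3) cannot be lowered in general.

### 3.2 Estimation of $K$ and $\tau$.

Let $\mathcal N^*=\sup_{0\le\lambda\le k_0}\mathcal N_\lambda$. The estimator uses only $Y^1$, and has two steps.

1. Choose an element of $\mathcal C$ whose signal $s'$ minimizes $\mathcal N^*(Y^1-s')$. Call $\hat K$ its number of components and $\tilde\tau$ its periods.
2. Among the elements of $\mathcal C$ with $\hat K$ components and $\max_j|\tau_j'-\tilde\tau_j|<1/T$, choose one minimizing $\tilde{\mathcal N}(Y^1-s')$, where $\tilde{\mathcal N}=\max_j\max_{1\le k\le k_0}\mathcal N_{k/\tilde\tau_j}$. Call $\hat\tau$ its periods.

Both minimizations are carried out within $n^{-1/2}$ over a countable dense subset of $\mathcal C$, which ensures measurability. We make no claim about their computational cost.

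**Theorem 1.** *Under (N1), for every element of $\mathcal C$ and every $x\ge0$,*

$$P\Big(\hat K\ne K\ \text{ or }\ T\sqrt n\,\max_j|\hat\tau_j-\tau_j|>x\Big)\le C\big(e^{-cx^2}+e^{-cn}\big).$$

The proof rests on a deterministic inequality in which resonances of high order play no role.

**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. Let $s$ and $s'$ be the signals of two elements $(K,\tau,f)$ and $(K',\tau',f')$ of $\mathcal C$. Let $\varepsilon$ be the maximum of $\mathcal N_\lambda(s-s')$ over the frequencies $\lambda=k/\tau_j$ and $\lambda=k/\tau_i'$ with $1\le k\le k_0$. If $\varepsilon\le\varepsilon_0$, then $K=K'$ and $\max_j|\tau_j-\tau_j'|\le C\varepsilon/T$.*

*Proof of Theorem 1.* We may assume that $n$ is large. Let $\varepsilon_1$ be a small constant, and let $\Omega=\{\mathcal N^*(\xi)\le\varepsilon_1\}$. Use (4) on a grid of mesh $1/T$, Lemma 2(iii) and (N1). This gives $P(\Omega^c)\le CTe^{-cn}\le Ce^{-cn/2}$.

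On $\Omega$, the signal $\tilde s$ of the first step satisfies $\mathcal N^*(s-\tilde s)\le2\varepsilon_1+n^{-1/2}$. Lemma 3 gives $\hat K=K$ and $\max_j|\tilde\tau_j-\tau_j|\le1/(2T)$.

The true parameter therefore competes in the second step, whose signal $\hat s$ satisfies $\tilde{\mathcal N}(s-\hat s)\le2\tilde{\mathcal N}(\xi)+n^{-1/2}$. The frequencies $k/\tau_j$ and $k/\hat\tau_j$ lie within $k_0/T$ of $k/\tilde\tau_j$. By (4), the quantity $\varepsilon$ of Lemma 3 for the pair $(s,\hat s)$ is at most

$$C\Big(n^{-1/2}+\max_j\max_{1\le k\le k_0}\mathcal N_{k/\tau_j}(\xi)\Big).$$

On $\Omega$ this is less than $\varepsilon_0$, if $\varepsilon_1$ is small enough. The maximum runs over at most $K_0k_0$ deterministic frequencies. Lemmas 3 and 2(iii) conclude the proof. □

## 4 Estimation of the shapes.

The loss is $\ell(\hat f,f)=\sum_{j\le K_0}\|\hat f_j-f_j\|_2^2$, where absent components count as zero. With suprema over shapes satisfying (S1) and (S2), define

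$$R(\tau)=\inf_{\hat f}\sup_fE_{\tau,f}\,\ell(\hat f,f),\qquad R^{\rm blind}(\tau)=\inf_{\hat f}\ \sup_{\kappa:\ \kappa\tau\text{ admissible}}\ \sup_fE_{\kappa\tau,f}\,\ell(\hat f,f).$$

In $R$ the periods are known. In $R^{\rm blind}$ only their common scale is unknown, which makes our lower bounds stronger. Our upper bounds on $R^{\rm blind}$ come from one estimator that is given neither $K$, nor the ratios, nor the scale.

### 4.1 The known-period benchmark.

**Proposition 2.** *Under (N1) and (P1), if $T\ge\sum_j\tau_j$, then $R(\tau)\asymp N_*^{-2\beta}$.*

By Proposition 1(a), $R(\tau)$ does not tend to zero on any shorter fixed record.

### 4.2 Blind separation.

Compute $(\hat K,\hat\tau)$ from $Y^1$, and let $\hat N=N_\circ(\hat\tau)$. Let $\Gamma_{jk}$ be the functional $\Gamma_k$ with $a=2$, $\theta=\hat\tau_j$ and $\Theta=(\hat\tau_l)_{l\ne j}$. Condition (3) holds because $\hat\tau$ is admissible. For $1\le|k|<\hat N$, set

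$$\hat c_{jk}=\Gamma_{jk}(Y^2)\Big/\prod_{l\ne j}\varphi(k\hat\tau_l/\hat\tau_j).$$

The denominator is non-zero by the definition of $\hat N$. Let $\hat f_j$ be the $L^2$ projection of $\sum_k\hat c_{jk}e(kx)$ onto the convex set defined by (S1).

**Theorem 2.** *Under (N1), for every $\beta>0$ and every element of $\mathcal C$,*

$$E\,\ell(\hat f,f)\le CN_\circ(\tau)^{-2\beta}.$$

*In particular, if $\beta\ge1$, then for every admissible $\tau$,*

$$R^{\rm blind}(\tau)\asymp R(\tau)\asymp N_*(\tau)^{-2\beta}.$$

*Proof.* The second statement follows from the first and Proposition 2. To prove the first, we condition on $Y^1$ and suppose that $\hat K=K$. Put $Z=T\sqrt n\max_j|\hat\tau_j-\tau_j|$. We write $\hat D,\hat U,\hat V$ for $D,U,V$ evaluated at $\hat\tau$.

*Step 1: the conditional risk is at most $C(1+Z^2)\hat N^{-2\beta}$.*

This is clear if $\hat N=1$. Otherwise $M=\hat N-1$ satisfies

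$$M^{2\beta}\hat V(M)<n,\qquad M^2\hat U(M)<n.\tag{5}$$

Write $s(t)=\sum_jf_j(t/\hat\tau_j)+r(t)$. By Lemmas 1 and 2(i),

$$|\hat c_{jk}-c_k(f_j)|\le C\hat D_{jk}^{-1}\big(|\Gamma_{jk}(\xi)|+|\Gamma_{jk}(r)|\big).$$

The omitted harmonics contribute at most $C\hat N^{-2\beta}$ to the risk. The noise contributes at most $C\hat V(M)/n\le CM^{-2\beta}$. Split $r=r_1+r_2$, where $r_1$ comes from the harmonics of index $|q|\le2\Delta M$.

Let $g_j$ be the corresponding truncation of $f_j$. Then $\|g_j'\|_2\le CM^{(1-\beta)_+}$. Also $\|g_j'(v\,\cdot)\|_T\le C\|g_j'\|_2$ for $v\in[1/\Delta,1]$. Integrating the derivative of $v\mapsto g_j(vt)$ between $1/\hat\tau_j$ and $1/\tau_j$ gives

$$\|r_1\|_T\le CZn^{-1/2}M^{(1-\beta)_+}.$$

By Lemma 2(ii), $r_1$ contributes at most $CZ^2M^{2(1-\beta)_+}\hat U(M)/n$. This is at most $CZ^2M^{-2\beta}$, by the first inequality in (5) if $\beta\ge1$ and by the second if $\beta<1$.

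For $r_2$, let $\lambda=k/\hat\tau_j$, so that $|\lambda|\le M$. The functional $\Gamma_{jk}$ is a combination, with bounded total weight, of the maps

$$g\mapsto\int w_2(t)e(-\lambda t)g(t+u)\,dt,\qquad 0\le u\le T.$$

At $g(t)=e(qvt)$, such a map takes the value $e(qvu)\,\hat w_1(\lambda-qv)^2$, where $\hat w_1$ is the Fourier transform of $w_1$. We have $|\hat w_1(x)|\le C/(T|x|)$ and $|\hat w_1'(x)|\le2/|x|$. Moreover $|\lambda-qv|\ge|q|/(2\Delta)$ when $|q|>2\Delta M$ and $v\in[1/\Delta,1]$. The derivative of this value with respect to $v$ is thus at most $C/(T|q|)$ in modulus. Hence

$$|\Gamma_{jk}(r_2)|\le C\sum_l|\hat\tau_l-\tau_l|\sum_{q\ne0}\frac{|c_q(f_l)|}{|q|}\le\frac{CZ}{\sqrt n}.$$

So $r_2$ contributes at most $CZ^2\hat V(M)/n\le CZ^2M^{-2\beta}$. The final projection does not increase the error.

*Step 2: $\hat N\ge cN_\circ(\tau)/(1+Z)$.*

We may assume that $M_0=N_\circ(\tau)-1\ge1$. For $k\le M_0$ we have $D_{jk}>M_0/\sqrt n$, so every factor of $D_{jk}$ exceeds $M_0/\sqrt n$. Replacing $\tau$ by $\hat\tau$ changes such a factor by at most $2\Delta kZ/\sqrt n$.

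Let $N=\lfloor M_0/(C_1(1+Z))\rfloor$ with $C_1\ge4\Delta$. If $N=0$ there is nothing to prove. For $k\le N$, no factor decreases by more than a half. Therefore

$$\hat V(N)\le4^{K_0}V(M_0),\qquad\hat U(N)\le4^{K_0}U(M_0).$$

If also $C_1^{2\min(\beta,1)}\ge4^{K_0}$, then $N^{2\beta}\hat V(N)<n$ and $N^2\hat U(N)<n$. Thus $\hat N\ge N+1$, which proves the claim.

*Conclusion.* The loss is bounded, so the two steps give

$$E\,\ell(\hat f,f)\le CN_\circ^{-2\beta}\,E\big[(1+Z)^{2+2\beta};\,\hat K=K\big]+CP(\hat K\ne K).$$

Since $Z\le\Delta n^{3/2}$, Theorem 1 shows that the expectation is bounded. The last term is at most $Ce^{-cn}\le CN_\circ^{-2\beta}$. □

### 4.3 The arithmetic of the periods.

In this subsection and the next, $\tau$ is fixed, $K\ge2$, $n\to\infty$, and $T$ may depend on $n$. Primed constants may depend on $\tau$ and on $\eta$.

For $G\subset\{1,\dots,K\}$, let $d(G)$ be the dimension of the $\mathbb Q$-vector space spanned by $(\tau_l)_{l\in G}$. Call $\tau$ *regular* if its ratios are irrational and

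$$\inf_{k\ge1}\ k^{1+\eta}\prod_{l\in B}\langle k\tau_l/\tau_j\rangle>0\tag{6}$$

for every $\eta>0$, every $j$, and every $B\not\ni j$ such that $(\tau_l)_{l\in B\cup\{j\}}$ is linearly independent over $\mathbb Q$.

Almost every $\tau$ is regular, by the Borel–Cantelli lemma. Schmidt (1970) proved that if $1,\alpha_1,\dots,\alpha_r$ are real algebraic numbers, linearly independent over $\mathbb Q$, then $k^{1+\eta}\prod_l\langle k\alpha_l\rangle<1$ for only finitely many $k$. So every $\tau$ with irrational algebraic ratios is regular.

**Theorem 3.** *Assume (P1) and $\sum_j\tau_j\le T\le n$. Put*

$$\mu(G)=\frac{|G|-1}{d(G)-1},\qquad \rho_n=\max\left\{n^{-\frac{2\beta}{2\beta+1}},\ \max_{|G|\ge2}\big(nT^{2|G|-2}\big)^{-\frac{\beta}{\beta+\mu(G)}}\right\}.$$

*(a) If $\tau$ is regular, then $R(\tau)=\rho_n\,n^{o(1)}$, uniformly in $T$.*

*(b) If $K=2$ and the ratio is badly approximable, meaning that $\inf_kk\langle k\tau_2/\tau_1\rangle>0$, then $c'\rho_n\le R(\tau)\le C'\rho_n$.*

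*(c) For every $\tau$ and fixed $T$, $\ \liminf_n R(\tau)\,\big(n/(\log n)^{K-2}\big)^{\beta/(\beta+1)}>0$.*

*If $\beta\ge1$ and $\tau$ is admissible, the same statements hold for $R^{\rm blind}(\tau)$.*

**Lemma 4.** *Let $V_0(N)=\max\big\{N,\ \max_{|G|\ge2}(N^{1/(d(G)-1)}/T)^{2|G|-2}\big\}$, and let $T\ge1$.*

*(a) If $\tau$ is regular, then $c'V_0(N)\le V(N)\le C'N^\eta V_0(N)$ for every $\eta>0$. If moreover $d(\{1,\dots,K\})=K$, then $U(N)\le C'\max(1,N^{2+\eta}/T^2)$.*

*(b) If $K=2$ and the ratio is badly approximable, these bounds hold with $\eta=0$.*

*(c) For every $\tau$ and all large $N$, $V(N)\ge c'T^{2-2K}N^2(\log N)^{K-2}$.*

*Proof of Theorem 3.* The real solution of $N^{2\beta}V_0(N)=n$ is $\rho_n^{-1/(2\beta)}$, and $V_0$ is increasing. By Lemma 4, $N_*$ equals this solution up to a factor $n^{o(1)}$ in case (a), and up to a constant in case (b). In case (c), Lemma 4(c) gives $N_*=O\big((n/(\log n)^{K-2})^{1/(2\beta+2)}\big)$. Apply Proposition 2 and Theorem 2. □

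**Comments.** For linearly independent regular periods, only pairs matter, and

$$\rho_n=\max\big\{n^{-2\beta/(2\beta+1)},\ (nT^2)^{-\beta/(\beta+1)}\big\}$$

whatever the number of components. The first term is the rate for a single component with known period. It dominates exactly when $T\ge n^{1/(4\beta+2)}$. Part (c) shows that, on a fixed record, a logarithmic loss is unavoidable once $K\ge3$.

Linear relations between the periods change the exponent. On a fixed record, the periods $(1,\sqrt2,\sqrt3)$ give the exponent $\beta/(\beta+1)$. The periods $(1,\sqrt2,1+\sqrt2)$ give $\beta/(\beta+2)$, although every pair among them has a badly approximable ratio.

### 4.4 The price of unknown periods for rough shapes.

**Theorem 4.** *Let $0<\beta<1$ and $K\ge2$. Let $\tau$ be regular and linearly independent over $\mathbb Q$, and let it satisfy (P1) and (P2) with $1<\tau_1$ and $\tau_K<\Delta$. Fix $T_0>2\sum_j\tau_j$. Assume that $T_0\le T\le n$ if $\beta\ge1/2$, and that $T_0\le T\le\sqrt n$ if $\beta<1/2$. Then, uniformly in $T$,*

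$$R^{\rm blind}(\tau)=n^{o(1)}\max\left\{n^{-\frac{2\beta}{2\beta+1}},\ (nT^2)^{-\beta/2}\right\},$$

*and the estimator of section 4.2 attains this rate. If $K=2$ and the ratio is badly approximable, the factor $n^{o(1)}$ lies between two positive constants.*

The lower bound comes from a spectral line that can be assigned to either of two components. The periods are too uncertain to decide between them.

*Proof.* By Lemma 4,

$$N_\circ\ge n^{-o(1)}\min\left\{n^{\frac1{2\beta+1}},\ (nT^2)^{\frac1{2\beta+2}},\ n^{1/2},\ (nT^2)^{1/4}\right\}.$$

The second term is at least the fourth. The third is at least the first if $\beta\ge1/2$, and at least the fourth if $T\le\sqrt n$. Theorem 2 now gives the upper bound.

Theorem 3 gives the lower bound $c'n^{-2\beta/(2\beta+1)}$, since $V(N)\ge N$. For the other term, let $\alpha=\tau_2/\tau_1$, $h=1/(T\sqrt n)$ and $Q=\lfloor h^{-1/2-\eta}\rfloor$.

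Dirichlet's theorem gives integers $p$ and $1\le q\le Q$ with $|q\alpha-p|\le1/Q$. By (6), $q^{1+\eta}\ge c'Q$. Hence, for large $n$,

$$|\alpha-p/q|\le C'Q^{-1-1/(1+\eta)}\le h,\qquad 2\le q\le p\le2\Delta q.$$

Put $\kappa=p/(q\alpha)$. Then $|\kappa-1|\le h$, so $\kappa\tau$ is admissible for large $n$. Let $A=b(2\Delta q)^{-\beta}$, and consider two elements of $\mathcal C$:

- periods $\tau$, first shape $f^0+A\cos(2\pi qx)$, and all other shapes $f^0$;
- periods $\kappa\tau$, second shape $f^0+A\cos(2\pi px)$, and all other shapes $f^0$.

Since $q/\tau_1=p/(\kappa\tau_2)$, the two added sinusoids are the same function of time. The signals therefore differ by

$$\sum_j\big[f^0(t/\tau_j)-f^0(t/(\kappa\tau_j))\big],$$

which is at most $CTh=C/\sqrt n$ in modulus on $[0,T]$.

In model (1), the error probabilities of any test between signals $s$ and $s'$ sum to at least $2\Phi(-\sqrt n\|s-s'\|_T/2)$, where $\Phi$ is the standard normal distribution function. Here this bound is at least $c$. The loss between the two lists of shapes is $A^2$. Hence

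$$R^{\rm blind}(\tau)\ge cA^2\ge c\,h^{\beta(1+2\eta)}.$$

As $h^\beta=(nT^2)^{-\beta/2}$ and $\eta$ is arbitrary, the result follows. In the badly approximable case, take $\eta=0$ in the bounds and $Q=\lceil C'h^{-1/2}\rceil$, and use Lemma 4(b). □

### 4.5 Sampled observations.

Suppose that we observe $s(it_n)+\varepsilon(i)$ for $1\le i\le n$, with independent standard normal errors and $t_n=T/n$. All our bounds remain valid if $\beta>1/2$ and $nt_n^{2\beta}\le1$. This covers every fixed record for large $n$.

The lower bounds hold unchanged, because their proofs bound differences of signals in the supremum norm.

For the upper bounds, interpolate the data on each sampling cell by the polynomial through $\lceil\beta\rceil$ neighbouring samples. The standard interpolation estimate in Sobolev spaces (Dupont and Scott, 1980) shows that the mean of the interpolant is $s+r_0$, with $\|r_0\|_T\le Ct_n^\beta\le Cn^{-1/2}$. The interpolated noise has covariance operator at most $Ct_n$ times the identity. Adding independent Gaussian noise thus gives (1), with drift $s+r_0$ and the noise level multiplied by a constant.

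The term $r_0$ adds at most $Cn^{-1/2}$ to each $\mathcal N_\lambda$ in the proof of Theorem 1. By Lemma 2(ii), it adds at most $CV(M)/n$ to the risk of an estimator truncated at $M$, with $V$ evaluated at the periods used. The proofs are otherwise the same.

## 5 Proofs.

### 5.1 Proof of Lemma 1.

We may assume that $0\le x\le1/2$. If $x\le1/(4m)$, then

$$|\varphi(x)|\ge\frac1m\sum_{p=1}^m\sin(2\pi px)\ge2mx.$$

Now let $x>1/(4m)$. If $m=1$, then $|\varphi(x)|=2\sin(\pi x)\ge1$. If $m\ge2$, we use

$$|1-\varphi(x)|=\frac{|\sin(\pi mx)|}{m\sin(\pi x)}.$$

This is at most $1/2$ for $x\ge1/m$. It decreases on $[0,1/m]$, and its value at $1/(4m)$ is at most $\cos(\pi/8)$. So $|\varphi(x)|\ge1-\cos(\pi/8)$. The lemma follows since $m\asymp T$.

### 5.2 Proof of Lemma 2.

The functions $e(kt/\theta)$ are orthonormal in $L^2(w_a\,dt)$, and the filters commute. This gives (i).

The product of the filters is a combination of shifts with total weight at most $2^{|\Theta|}$, and $0\le w_a\le C/T$. Bessel's inequality for each shift gives the first part of (ii). The density $w_a$ is a mixture of indicators of intervals, with total mass $\max w_a$. This gives the second part.

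Finally, $\Gamma_k(g)=\int_0^T\psi g$ with $|\psi|\le C/T$, which gives the variance bound. The real and imaginary parts of $T^{-1}\int_0^ue(-\lambda t)\,d\xi(t)$ are Gaussian martingales with variance at most $2/n$. The tail bound follows from the reflection principle.

### 5.3 Proof of Lemma 3.

Fix $j$ and $k\in H(f_j)$. Apply $\Gamma_k$ to $s-s'$, with $a=1$, $\theta=\tau_j$, and $\Theta$ made of the $\tau_l$, $l\ne j$, together with all the $\tau_i'$. Condition (3) holds by (P3). Lemmas 1 and 2, with (S2) and (P2), give

$$\prod_{i=1}^{K'}\min\big(1,T\langle k\tau_i'/\tau_j\rangle\big)\le C\varepsilon.\tag{7}$$

Put $\delta=(C\varepsilon)^{1/K_0}$, which is as small as we wish. By (7), there are an index $i$ and an integer $p$ with

$$|\tau_i'/\tau_j-p/k|\le\delta,\qquad1\le p\le2\Delta k_0.$$

Suppose that another $k'\in H(f_j)$ leads to a pair $(i',p')$ with $i'\ne i$. Then $\tau'_{i'}/\tau_i'=p'k/(pk')+O(\delta)$. Hence $\langle pk'\tau'_{i'}/\tau_i'\rangle=O(\delta)$ with $pk'\le k_1$, which contradicts (P2).

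So the same index $i$ serves for all $k\in H(f_j)$. By (S2), 1 is a combination of these $k$ with bounded integer coefficients. It follows that $\tau_i'=p_1\tau_j+O(\delta)$ for an integer $p_1\ge1$.

Exchanging the two signals gives $\tau_l=p_2\tau_i'+O(\delta)$ for some $l$ and some integer $p_2\ge1$. Then $\langle\tau_l/\tau_j\rangle=O(\delta)$. By (P2), $l=j$, and therefore $p_1=p_2=1$.

Thus each period in either list is within $O(\delta)$ of a period in the other. Within a list, the periods are at least $\gamma$ apart. Hence $K=K'$ and $\tau_j'=\tau_j+O(\delta)$ for all $j$.

Return to (7). The factors with $i\ne j$ are now at least $\gamma/2$. The remaining factor is $\min(1,Tk|\tau_j'-\tau_j|/\tau_j)$. This proves the lemma.

### 5.4 Proof of Proposition 1.

We use Beurling's sampling theorem; see Jaffard (1991). Let $\Lambda\subset\mathbb R$ be uniformly separated, and suppose that its lower uniform density

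$$\lim_{r\to\infty}\ \inf_x\ \frac{\#(\Lambda\cap[x,x+r])}{r}$$

exceeds the length of an interval $I$. Then $(e(\lambda t))_{\lambda\in\Lambda}$ is a frame of $L^2(I)$. In particular, every element of $L^2(I)$ has an expansion in these exponentials with square summable coefficients.

*Claim.* Let $\theta_1,\dots,\theta_r$ have pairwise irrational ratios, and let $T<\sum_j\theta_j$. For any real $z_1,\dots,z_r$, there are $C^\infty$ shapes $u_j$ with $c_1(u_j)=z_j$ and $\sum_ju_j(t/\theta_j)=0$ on $[0,T]$.

To see this, let $\Lambda_j$ be the set of $k/\theta_j$ such that $|k|\ge2$ and $\langle k\theta_l/\theta_j\rangle\ge\delta$ for all $l\ne j$. These sets are disjoint, and their union $\Lambda$ is uniformly separated. Irrational rotations are equidistributed uniformly in the starting point. So the lower uniform density of $\Lambda$ is at least $(1-2r\delta)\sum_j\theta_j$, which exceeds $T+2\delta$ for small $\delta$.

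Choose a smooth even density $\chi$ supported in $[-\delta,\delta]$, with $\hat\chi(1/\theta_j)\ne0$ for all $j$. On $[-\delta,T+\delta]$, expand

$$\sum_j\frac{2z_j\cos(2\pi t/\theta_j)}{\hat\chi(1/\theta_j)}=\sum_{\lambda\in\Lambda}a_\lambda e(\lambda t).$$

Convolving with $\chi$ gives, on $[0,T]$,

$$\sum_j2z_j\cos(2\pi t/\theta_j)=\sum_{\lambda\in\Lambda}a_\lambda\hat\chi(\lambda)e(\lambda t).$$

The coefficients on the right decay faster than any power. The claim follows by taking

$$u_j(t/\theta_j)=2z_j\cos(2\pi t/\theta_j)-\operatorname{Re}\sum_{\lambda\in\Lambda_j}a_\lambda\hat\chi(\lambda)e(\lambda t).$$

The claim proves (a) when all ratios are irrational. If $\tau_l/\tau_j=p/q$ for some $l\ne j$, take instead $u_j=\cos(2\pi qx)$, $u_l=-\cos(2\pi px)$, and the other shapes zero.

For (b), choose $\kappa$ close to 1 so that the $2K$ periods $\tau_j,\kappa\tau_j$ have pairwise irrational ratios and sum greater than $T$. Apply the claim with $z=1$ for the first $K$ periods and $z=-2$ for the others.

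### 5.5 Proof of Proposition 2.

*Upper bound.* For $1\le|k|<N_*$, estimate $c_k(f_j)$ by $\Gamma_k(Y)/\prod_{l\ne j}\varphi(k\tau_l/\tau_j)$, with $a=1$, $\theta=\tau_j$ and $\Theta=(\tau_l)_{l\ne j}$. These estimators are unbiased. By Lemmas 1 and 2, the risk is at most

$$CN_*^{-2\beta}+CV(N_*-1)/n\le CN_*^{-2\beta}.$$

*Lower bound.* We first attach a perturbation to each pair $(j,k)$. Let $J$ consist of $j$ and of the indices $l\ne j$ with $T\langle k\tau_l/\tau_j\rangle<1$. For $l\in J$, let $q_l$ be an integer nearest to $k\tau_l/\tau_j$, and put $\lambda_l=q_l/\tau_l$. Since $T\ge\tau_j$, we have $1\le q_l\le2\Delta k$. Moreover,

$$\prod_{l\in J\setminus\{j\}}T|\lambda_l-\lambda_j|\le D_{jk}.$$

There are real numbers $(v_l)_{l\in J}$ such that

$$\max_l|v_l|=1,\qquad\sup_{0\le t\le T}\Big|\sum_{l\in J}v_l\cos(2\pi\lambda_lt)\Big|\le CD_{jk}.\tag{8}$$

If two of the $\lambda_l$ coincide, give them weights $1$ and $-1$, and give the others weight zero.

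Otherwise, take the divided difference of $\lambda\mapsto\cos(2\pi\lambda t)$ at the points $\lambda_l$. Its modulus is at most $(2\pi T)^{|J|-1}$, and its coefficient at $\lambda_j$ is $\prod_{l\in J\setminus\{j\}}(\lambda_j-\lambda_l)^{-1}$. Dividing by the largest modulus of a coefficient gives (8).

Let $h^{jk}$ be the list of shapes with entries $v_l\cos(2\pi q_lx)$ for $l\in J$, and zero elsewhere. Its squared $L^2$ norm is at least $1/2$.

Now let $N=N_*$ and $P=\lceil2\Delta\rceil$. As $V(N)\ge nN^{-2\beta}$, there are an index $j$ and a residue class $\mathcal K\subset\{1,\dots,N\}$ modulo $P$ such that

$$\sum_{k\in\mathcal K}\frac1{nD_{jk}^2}\ge\frac{N^{-2\beta}}{KP}.$$

Choose numbers $0\le A_k\le1/(\sqrt nD_{jk})$ with $\sum_{k\in\mathcal K}A_k^2=N^{-2\beta}/(KP)$.

For distinct $k\in\mathcal K$, the numbers $k\tau_l/\tau_j$ differ by at least 2. So the lists $h^{jk}$, $k\in\mathcal K$, involve distinct harmonics of each component, and they are orthogonal. Consider the family

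$$(f^0,\dots,f^0)+b(2\Delta)^{-\beta}\sum_{k\in\mathcal K}\sigma_kA_kh^{jk},\qquad\sigma_k=\pm1.$$

Each component is perturbed by at most $b$ in the norm $\|\cdot\|_\beta$, so (S1) and (S2) hold. By (8), changing one sign changes the signal by at most $C/\sqrt n$, uniformly on $[0,T]$. Any test of that sign therefore has error probabilities with sum at least $c$. Assouad's lemma (Tsybakov, 2009, section 2.7) gives

$$R(\tau)\ge c\sum_{k\in\mathcal K}A_k^2\ge cN_*^{-2\beta}.$$

### 5.6 Proof of Lemma 4.

Fix $j$ and put $\alpha_l=\tau_l/\tau_j$. For $A\not\ni j$, let $r(A)=d(A\cup\{j\})-1$. This is the rank of $(\alpha_l)_{l\in A}$ in the $\mathbb Q$-vector space $\mathbb R/\mathbb Q$.

*Lower bound in (a).* Clearly $V(N)\ge N$. Given a non-empty $A$, choose a basis $B\subset A$. There is an integer $q_0$ such that every $q_0\alpha_l$, $l\in A$, is an integer combination of 1 and of $(\alpha_i)_{i\in B}$.

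For $N\ge q_0$, Dirichlet's theorem gives $1\le k'\le N/q_0$ with $\langle k'\alpha_i\rangle\le C'N^{-1/r(A)}$ for all $i\in B$. Then $k=q_0k'$ satisfies

$$D_{jk}\le C'\big(TN^{-1/r(A)}\big)^{|A|}.$$

This gives the bound, with $G=A\cup\{j\}$. Smaller values of $N$ only affect the constant.

*Upper bound in (a).* Classify the integers $k\le N$ first by the set $A=\{l\ne j:T\langle k\alpha_l\rangle<1\}$. Then classify them by the powers of two $y_l\ge1$, $l\in A$, such that

$$y_l\le\frac1{T\langle k\alpha_l\rangle}<2y_l.$$

By (6), there are at most $C'(\log2N)^K$ non-empty classes. The class with $A=\emptyset$ contributes at most $N$ to $V(N)$.

Consider any other non-empty class. Go through $A$ in order of decreasing $y_l$, and keep each element that is independent of those already kept. This produces a basis $B$ of $A$. Put

$$\Pi=\prod_{l\in B}y_l,\qquad\nu=\max_{\emptyset\ne A'\subset A}\frac{|A'|}{r(A')}\ge1.$$

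The sets $A_x=\{l\in A:\log y_l>x\}$ satisfy $|B\cap A_x|=r(A_x)$. Therefore

$$\sum_{l\in A}\log y_l=\int_0^\infty|A_x|\,dx\le\nu\int_0^\infty|B\cap A_x|\,dx=\nu\log\Pi.$$

So $D_{jk}^{-2}\le4^K\Pi^{2\nu}$ throughout the class.

Adjoin 0 to the class. Any positive difference $q$ of two of its elements satisfies

$$\prod_{l\in B}\langle q\alpha_l\rangle\le2^KT^{-r(A)}/\Pi.$$

By (6) and $q\le N$, this forces $q\ge c'N^{-\eta}T^{r(A)}\Pi$. The class thus has at most $X/\Pi$ elements, where $X=C'N^{1+\eta}T^{-r(A)}$. As it is non-empty, $\Pi\le X$. Its contribution to $V(N)$ is at most

$$4^KX\,\Pi^{2\nu-1}\le4^KX^{2\nu}.$$

Let $A'$ attain the maximum in $\nu$. Since $r(A')\le r(A)$ and $T\ge1$,

$$X^{2\nu}\le C'N^{2K\eta}\big(N^{1/r(A')}/T\big)^{2|A'|}\le C'N^{2K\eta}V_0(N).$$

Summing over the classes and over $j$ gives the upper bound, as $\eta$ is arbitrary.

If the periods are linearly independent, (6) applies to $A$ itself. It gives $D_{jk}\ge c'Tk^{-1-\eta}$ whenever $A\ne\emptyset$, and the bound on $U$ follows.

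*Part (b).* The ratio and its inverse are both badly approximable. If $\alpha$ is either of them, the points $k\alpha$, $0\le k\le N$, are at least $c'/N$ apart modulo 1. Hence $\sum_{k\le N}\langle k\alpha\rangle^{-2}\le C'N^2$. This gives $V(N)\le C'(N+N^2/T^2)$ and $U(N)\le C'(1+N^2/T^2)$.

*Part (c).* If some ratio is rational, $V(N)$ is eventually infinite. Otherwise take $j=1$ and $2^M\le N<2^{M+1}$. There are $\binom{M-1}{K-2}$ vectors $(v_2,\dots,v_K)$ of positive integers with sum $M$. For each of them, the pigeonhole principle gives $1\le k\le2^M$ with $\langle k\alpha_l\rangle\le2^{-v_l}$ for all $l$.

For such a $k$, set

$$z_k=\sum_{l\ge2}\big\lfloor\log_2(1/\langle k\alpha_l\rangle)\big\rfloor-M\ge0.$$

This $k$ serves at most $(z_k+1)^{K-2}\le C4^{z_k}$ vectors, and $D_{1k}^{-2}\ge T^{2-2K}4^{M+z_k}$. Summing over these $k$ gives

$$V(N)\ge c\,T^{2-2K}\,4^M\binom{M-1}{K-2},$$

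which proves (c).
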